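# Undecidability and Uncomputable Convergence Times in Non-Convex Stochastic Network Optimization

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the time needed to bring the expected time average of a network attribute vector near a local optimum (a first-order stationary point) of a smooth non-convex cost, in the worst case over an unknown i.i.d. channel distribution. For unconstrained problems with finitely many channel states and actions, we identify the best accuracy that any algorithm can guarantee in finite time. The same threshold governs probability 1 guarantees for finite-memory algorithms. It is positive already for two ON/OFF users with sigmoidal utilities. With two channel states, a fixed network comes within $\eta$ of its threshold in time polynomial in $1/\eta$. With three channel states, it is undecidable whether the threshold is zero, even for a fixed number of users with identical sigmoidal utilities. We also construct one three-state network, with a $C^2$ cost, whose optimal convergence time is finite for every accuracy but has no computable upper bound. The lower bounds allow the controller unlimited computation.**

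Index Terms— **Opportunistic scheduling, convergence time, finite memory, Dehn functions**

## I. Introduction

A controller acts on slots $t\in\{0,1,2,\ldots\}$. On each slot it observes a channel state $\omega(t)\in\{1,\ldots,S\}$ and picks an attribute vector $x(t)$ from a finite set $\mathcal A_{\omega(t)}\subset\mathbb R^M$. The states are i.i.d. with a distribution $p$ that the controller does not know. Define

$$x_{av}(t)\triangleq\frac1t\sum_{\tau=0}^{t-1}x(\tau),\qquad \overline x(t)\triangleq\mathbb E\{x_{av}(t)\}.$$

The vector $\overline x(t)$ always lies in the convex set $\mathcal Y(p)\triangleq\sum_\omega p_\omega\,\mathrm{Conv}(\mathcal A_\omega)$. The aim is to minimize a smooth, possibly non-convex cost $f$ of this vector. Local optimality is measured by the gap

$$G(p,x)\triangleq\max_{y\in\mathcal Y(p)}\nabla f(x)\cdot(x-y). \tag{1}$$

We call $x\in\mathcal Y(p)$ an *$\epsilon$-local optimum* if $G(p,x)\le\epsilon$. A *network* consists of the sets $\mathcal A_\omega$ and the cost $f$. This is the problem of Neely [1] without queues or constraints. Our lower bounds therefore apply to his general problem. Our upper bounds concern only this special case.

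The motivating application in [1] is throughput maximization with sigmoidal utilities. We fix one such utility:

$$\sigma(x)\triangleq\int_0^x(2-|y-1|)\,dy .$$

It is increasing on $[0,2]$, convex on $[0,1]$, and concave on $[1,2]$. A network is *sigmoidal* if its attributes are rate vectors in $[0,2]^M$ and $f(x)=-\sum_{i=1}^M\sigma(x_i)$.

Theorem 3 of [1] gives an $O(1/V)$-local optimum, where $V$ is an algorithm parameter. It assumes that $x_{av}(t)$ converges to a constant with probability 1, it provides no convergence time, and its algorithm stores an average over the entire past. For convex $f$ these drawbacks can be avoided [1, Theorem 5], and the best cost error for smooth convex problems of our type is $\Theta(\log t/t)$ [2][3]. A cost error $e$ implies a gap of $O(\sqrt e)$, so convex problems have polynomial convergence times in the sense of (1).

For non-convex $f$, the closest result is by Wei and Neely [4]. They bound the *expected gap at a random operating point* by $\epsilon$ after $O(1/\epsilon^3)$ slots. They note that a bound at the expectation itself would be preferable but is difficult to obtain. Earlier, Lee, Mazumdar, and Shroff [5] showed that sigmoidal utilities can make price-based rate control oscillate in static networks.

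This paper determines when the drawbacks of [1] can be removed by any algorithm, and how large the cost of removing them can be.

- Each network has a threshold $\epsilon^*$. Gaps above $\epsilon^*$ can be guaranteed for $\overline x(t)$ by a time independent of $p$, and with probability 1 by a finite-memory algorithm. Gaps below $\epsilon^*$ can be guaranteed in neither sense. For $S=2$ the time is polynomial in $1/(\epsilon-\epsilon^*)$ (Theorem 1).
- For sigmoidal networks with $S=3$, it is undecidable whether $\epsilon^*=0$ (Theorem 2 and Corollary 1).
- For $S=3$ and general $C^2$ costs, the optimal convergence time can follow the Dehn function of any finitely presented group, up to polynomial changes of argument and value. In particular, it can be finite without having a computable upper bound (Theorem 3).

These results do not restrict guarantees of the type in [4]. Nor do they exclude convergence under each i.i.d. distribution when memory is unbounded and the time may depend on $p$.

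Several ingredients are borrowed. The idea of encoding the contractibility of a loop comes from Gafni and Koutsoupias [6] and Herlihy and Rajsbaum [7], who proved undecidability results for three-processor distributed tasks. There, the reduction specifies the allowed outputs. Here every approximate stationary point is allowed, and the main work is to show that the unintended ones cannot help the controller. Our cost uses the quadratic form of Motzkin and Straus [8]. Continuity and rationality in an unknown probability are familiar from coin simulation [9][10], and the tree formula in Lemma 1 was applied to finite-memory estimation in [11]. Diagonal arguments like the one in Theorem 1(a) are standard in estimation for general processes [12]. Comparisons of Lipschitz discs with combinatorial area are standard in group theory [13], and Nabutovsky [14] derived uncomputable geometric bounds from undecidability.

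Section II establishes the threshold. Section III shows how stationarity can force a loop to be contracted. Section IV constructs the three-state networks.

## II. The Accuracy Threshold

### A. Model Assumptions

Let $\mathcal P$ be the set of distributions on the $S$ states, and let $\mathcal P^\circ$ contain those with all entries positive. Let $\mathcal B$ be the convex hull of $\cup_\omega\mathcal A_\omega$. Assume a constant $D$ bounds $\|x\|$, $\|\nabla f(x)\|$, and the Lipschitz constant of $\nabla f$ on $\mathcal B$. Norms are Euclidean unless marked otherwise. In this section, $C$ denotes constants that depend only on $S$, $M$, $D$. We have

$$G(p,x)=\nabla f(x)\cdot x-\sum_\omega p_\omega\min_{a\in\mathcal A_\omega}\nabla f(x)\cdot a, \tag{2}$$

so $G$ is $C$-Lipschitz on $\mathcal P\times\mathcal B$. The set $\mathcal Y(p)$ is $C$-Lipschitz in $p$ in the Hausdorff distance. Hence the projection of $x$ onto $\mathcal Y(p)$ is continuous in $(p,x)$.

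An *algorithm* is a causal, possibly randomized decision rule. It may depend on the network and the target accuracy, but not on $p$.

*Definition 1:* The *convergence time* $T(\epsilon)$ is the least $t\ge1$ such that some algorithm has $G(p,\overline x(\tau))\le\epsilon$ for all $p\in\mathcal P$ and all $\tau\ge t$.

*Definition 2:* A *finite-memory algorithm* keeps a state $s(t)$ in a finite set, with $s(0)$ fixed. It draws $(x(t),s(t+1))$ from a distribution determined by $(s(t),\omega(t))$. Let $N(\epsilon)$ be the least number of memory states with which one can ensure $\limsup_t G(p,x_{av}(t))\le\epsilon$ with probability 1 for every $p\in\mathcal P$.

Both quantities are infinite if no suitable algorithm exists. Definition 2 covers sliding windows and exponentially weighted averages stored in finite precision (see footnote 3 of [1]). To bound both quantities from below at once, put

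$$W(\epsilon)\triangleq\min\{T(\epsilon),N(\epsilon)^2\}.$$

*Definition 3:* An algorithm is *$\epsilon$-convergent* if the following holds whenever the $\omega(t)$ are independent with distributions $p(t)\to p$: with probability 1, $x_{av}(t)$ converges to a constant vector that is an $\epsilon$-local optimum for $p$.

Definition 3 places no limit on time or memory. It asks for the convergence assumption and the conclusion of [1, Theorem 3(c)] over a slightly larger class of processes. These processes have the decaying memory property of [1, Remark 1].

*Definition 4:* An *$\epsilon$-selection* is a continuous map $\varphi:\mathcal P\to\mathcal B$ such that $\varphi(p)$ is an $\epsilon$-local optimum for each $p$. The *threshold* $\epsilon^*$ is the infimum of all $\epsilon$ for which an $\epsilon$-selection exists.

### B. From Algorithms to Selections and Back

*Lemma 1:* If $W(\epsilon)<\infty$, there is a continuous map $\varphi$ on $\mathcal P^\circ$ such that $\varphi(p)$ is an $\epsilon$-local optimum for each $p$. Further, each coordinate $i$ with $0\le x_i\le1$ on $\mathcal B$ satisfies

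$$|\varphi_i(p)-\varphi_i(q)|\le\sqrt{W(\epsilon)}\,\sum_\omega|\ln p_\omega-\ln q_\omega|. \tag{3}$$

*Proof:* We find $\varphi$ in the form

$$\varphi(p)=\frac{\sum_k c_kp^k\,y_k}{\sum_k c_kp^k},\qquad c_k\ge0,\quad y_k\in\mathcal B. \tag{4}$$

Here $p^k=\prod_\omega p_\omega^{k_\omega}$, and $k$ ranges over non-negative integer vectors with a fixed sum $n$.

If $W=T$, take $n=T(\epsilon)$ and $\varphi(p)=\overline x(n)$. Conditioning on the number of occurrences of each state gives (4), with multinomial coefficients $c_k$.

If $W=N^2$, the memory is a Markov chain whose transition probabilities are linear forms in $p$ with non-negative coefficients. Its transition graph is the same for all $p\in\mathcal P^\circ$. Fix a recurrent class reachable from $s(0)$, and let $n\le N(\epsilon)$ be its size.

By the Markov chain tree theorem [15], the stationary probability of a state $s$ in this class is proportional to $\pi_s(p)$, the sum over spanning trees directed toward $s$ of the product of their transition probabilities. Thus $\pi_s$ is homogeneous of degree $n-1$ with non-negative coefficients. Let $m_{s\omega}\in\mathrm{Conv}(\mathcal A_\omega)$ be the mean attribute given $(s,\omega)$. With positive probability the chain enters the class, and then $x_{av}(t)$ converges almost surely to

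$$\varphi(p)=\frac{\sum_{s,\omega}\pi_s(p)p_\omega m_{s\omega}}{\sum_{s,\omega}\pi_s(p)p_\omega}\in\mathcal Y(p).$$

This point must be an $\epsilon$-local optimum, and it has the form (4).

Now replace $p^k$ in (4) by $e^{\theta\cdot k}$, with $\theta\in\mathbb R^S$. Then $\partial\varphi_i/\partial\theta_\omega$ is the covariance of $(y_k)_i$ and $k_\omega$ under the distribution proportional to $c_ke^{\theta\cdot k}$. As in the Cramér–Rao inequality, its magnitude is at most the standard deviation of $k_\omega$. This is at most $\sqrt n$ in the first case, where the distribution is multinomial, and at most $n$ in the second. Integrating from $\ln p$ to $\ln q$ gives (3). □

*Lemma 2:* Let $\varphi:\mathcal P\to\mathcal B$ be continuous, with $G(p,\varphi(p))\le\epsilon$ and $\mathrm{dist}(\varphi(p),\mathcal Y(p))\le\eta$ for all $p$. Then some algorithm satisfies

$$G(p,\overline x(t))\le\epsilon+C\eta+e(t)\quad\text{for all }p,t,$$

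where $e(t)\to0$. If $\varphi$ is $L$-Lipschitz, then $e(t)\le C(1+L)/\sqrt t$.

If this algorithm is restarted every $n$ slots, it uses at most $n^S$ memory states. For independent states with $p(t)\to p$, its average then converges with probability 1 to the value of $\overline x(n)$ under i.i.d. $p$.

*Proof:* Let $\hat p(t)$ be the empirical distribution of the first $t$ states, with $\hat p(0)$ arbitrary. Write the projection of $\varphi(\hat p(t))$ onto $\mathcal Y(\hat p(t))$ as $\sum_\omega\hat p_\omega(t)y_\omega$, with $y_\omega\in\mathrm{Conv}(\mathcal A_\omega)$. Choose $x(t)$ randomly with mean $y_{\omega(t)}$. Given the past, its mean is $\sum_\omega p_\omega y_\omega$. Hence

$$\|\overline x(t)-\varphi(p)\|\le\eta+\frac1t\sum_{\tau=0}^{t-1}\mathbb E\big\{C\|\hat p(\tau)-p\|+\|\varphi(\hat p(\tau))-\varphi(p)\|\big\}.$$

We have $\mathbb E\|\hat p(\tau)-p\|\le2/\sqrt{\tau+1}$, and $\varphi$ is uniformly continuous. The Lipschitz property of $G$ now gives both claims about $e(t)$.

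The restarted algorithm stores only the state counts since the last restart. Its averages over successive frames are independent and bounded, and their means converge to $\overline x(n)$. The strong law of large numbers completes the proof. □

### C. The Threshold Theorem

*Theorem 1:* Consider a network that satisfies the assumptions of Section II-A, and let $0<\eta\le1$.

(a) If $\epsilon<\epsilon^*$, then $T(\epsilon)=N(\epsilon)=\infty$ and no algorithm is $\epsilon$-convergent.

(b) If $\epsilon>\epsilon^*$, then $T(\epsilon)$ and $N(\epsilon)$ are finite and some algorithm is $\epsilon$-convergent.

(c) If an $L$-Lipschitz $\epsilon$-selection exists, then $T(\epsilon+\eta)$ and $N(\epsilon+\eta)^{1/S}$ are at most $C(1+L)^2/\eta^2$.

(d) If $S=2$, then $T(\epsilon^*+\eta)$ and $N(\epsilon^*+\eta)^{1/2}$ are at most $C\eta^{-2M-2}$.

*Proof:* (Theorem 1 part (a)) Suppose $\varphi$ is a continuous choice of $\epsilon$-local optima on $\mathcal P^\circ$. For $p\in\mathcal P$, project $\varphi((1-\eta)p+\eta\mathbf 1/S)$ onto $\mathcal Y(p)$. This gives an $(\epsilon+C\eta)$-selection for every $\eta$, so $\epsilon\ge\epsilon^*$. By Lemma 1, this proves the claims about $T$ and $N$.

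Now take an $\epsilon$-convergent algorithm, and let $\varphi(p)$ be its limit under i.i.d. $p\in\mathcal P^\circ$. It suffices to show that $\varphi$ is continuous. Changing the distributions on finitely many slots gives a process that is absolutely continuous with respect to the i.i.d. process, because $p$ has full support. So $x_{av}(t)$, and hence $\overline x(t)$, still converges to $\varphi(p)$.

Suppose $p^{(k)}\to p$ in $\mathcal P^\circ$ and $\|\varphi(p^{(k)})-\varphi(p)\|\ge3\gamma>0$ for all $k$. Use the distributions $p,p^{(1)},p,p^{(2)},\ldots$ on consecutive blocks of slots. Make each block long enough that $\overline x(t)$ ends it within $\gamma$ of the corresponding value of $\varphi$. By causality, later blocks do not affect this. The distributions converge to $p$, yet $\overline x(t)$ has no limit. This contradicts Definition 3. □

*Proof:* (Theorem 1 parts (b)-(d)) Parts (b) and (c) follow by applying Lemma 2 to a selection.

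For (d), identify $\mathcal P$ with $[0,1]$ and assume $1/\eta$ is an integer. Take an $(\epsilon^*+\eta)$-selection $\varphi$, and divide $[0,1]$ into intervals $I$ of length $\eta$. A maximal $\eta$-separated subset of $\varphi(I)$ has at most $C\eta^{-M}$ points. Since $\varphi(I)$ is connected, so is the graph that joins those points at distance at most $2\eta$.

The values of $\varphi$ at the ends of $I$ are therefore joined by a polygonal path in $\mathcal B$ that has length at most $C\eta^{1-M}$ and stays within $\eta$ of $\varphi(I)$. Traverse this path at constant speed over $I$. The resulting map on $[0,1]$ is $C\eta^{-M}$-Lipschitz, lies within $C\eta$ of $\mathcal Y(p)$, and has gap at most $\epsilon^*+C\eta$. Apply Lemma 2 and rescale $\eta$. □

### D. Two ON/OFF Users

Consider the sigmoidal network with two ON/OFF channels in which at most one ON user is served per slot, at rate 1. Here

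$$G(p,x)=\max_{y\in\mathcal Y(p)}\sum_{i=1}^2(1+x_i)(y_i-x_i).$$

We show that $\epsilon^*=1/8$.

A policy that serves some user whenever possible maximizes $x_1+x_2$. If, say, $x_1\ge x_2$, its gap is at most $x_2(x_1-x_2)\le x_2(1-2x_2)\le1/8$. A fixed priority rule thus gives a $1/8$-selection.

Suppose a selection has gap below $1/8$. Keep channel 1 always ON, and raise the ON probability of channel 2 from 0 to 1. Comparing with $y=(1,0)$ and using $x_2\le1-x_1$ gives

$$G\ge1-x_1^2-(1+x_2)x_2\ge(1-x_1)(x_1-x_2).$$

Initially $x_2=0$, and the first inequality gives $x_1-x_2>1/2$. The value $x_1-x_2=1/2$ would give $x_1\le3/4$ and $G\ge1/8$. By continuity, $x_1-x_2>1/2$ when both channels are always ON. Exchanging the users gives $x_2-x_1>1/2$ at the same distribution, a contradiction.

Hence, in all three senses of Theorem 1, no algorithm has a better guarantee for this network than serving an arbitrary ON user.

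## III. Forcing a Loop to Contract

### A. Loops and Area

Fix a graph $H$ on vertices $\{1,\ldots,m\}$, with $m\ge2$. From now on, $C$ and $c$ denote positive constants that depend only on $H$. Write $i\sim j$ if $i$ and $j$ are equal or adjacent.

A *loop* is a list $v=(v_0,\ldots,v_{n-1})$ with $v_j\sim v_{j+1}$ for all $j$, indices being taken modulo $n$. A *move* inserts or deletes one entry so that the result is again a loop. The *area* $A(v)$ is the least number of moves that reduces $v$ to a single entry. Thus $A(v)\ge n-1$. The loop is *contractible* if $A(v)<\infty$. Let $\delta_H(n)$ be the largest area of a contractible loop with at most $n$ entries.

We use the following classical facts [13][16].

- A loop is contractible exactly when it is null-homotopic in the clique complex of $H$.
- Every finitely presented group is the fundamental group of a connected clique complex: take the barycentric subdivision of a triangulated presentation complex. Words translate effectively into loops. The function $\delta_H$ is equivalent to the Dehn function of the group, up to linear changes of argument and value and linear additive terms.
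- Some finitely presented group has an undecidable word problem (Novikov and Boone).

It follows that there is a graph $H_0$ in which contractibility is undecidable. The function $\delta_{H_0}$ has no computable upper bound, since such a bound would make contractibility decidable by exhaustive search.

Let $\Delta$ be the probability simplex in $\mathbb R^m$, with vertices $e_i$. Put $J_{ij}=0$ if $i\sim j$, and $J_{ij}=1$ otherwise. Define

$$g(u)\triangleq u\cdot Ju,\qquad \mathcal Z\triangleq\{u\in\Delta:g(u)=0\},\qquad g_0\triangleq\frac1{9m^2}.$$

The set $\mathcal Z$ consists of the vectors supported on cliques. For a loop $v$, let $\ell_v:\mathbb R/\mathbb Z\to\mathcal Z$ take the value $e_{v_j}$ at the knot $j/n$ and be affine between knots.

*Lemma 3:* Let $v$ be contractible, with $n\ge2$. There is a $CA(v)$-Lipschitz map $U:[0,1]\times(\mathbb R/\mathbb Z)\to\mathcal Z$ such that $U(1,\theta)=\ell_v(\theta)$ and $U(s,\theta)$ is constant on $s\le1/2$.

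*Proof:* Consider a move that inserts $b$ between consecutive entries $a,a'$ of a loop with $k$ entries. In the shorter loop, add a knot with value $(e_a+e_{a'})/2$ midway between these two entries. Move its value linearly to $e_b$. At the same time, move all $k+1$ knots linearly to their positions in the longer loop.

The image stays in $\mathcal Z$ because $\{a,b,a'\}$ is a clique. Each knot moves by at most $1/k$, and adjacent knots remain at least $1/(2k)$ apart. So this homotopy is $Ck$-Lipschitz in $\theta$ and $C$-Lipschitz in its own parameter.

Every loop in a shortest contraction has at most $A(v)+1$ entries. Concatenating the $A(v)$ homotopies over $1/2\le s\le1$ gives $U$. □

### B. Stationary Points of the Quadratic Form

For $w\in\mathbb R^m$, call $u\in\Delta$ *$(\epsilon,w)$-stationary* if

$$(2Ju+w)\cdot(u-u')\le\epsilon\quad\text{for all }u'\in\Delta. \tag{5}$$

For $\kappa>0$, define

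$$\Phi\triangleq w\cdot u-\min_iw_i,\qquad F_\kappa(w)\triangleq\{i:w_i<\min_jw_j+\kappa\}.$$

*Lemma 4:* Let $u$ be $(\epsilon,w)$-stationary.

(a) If $g(u)=g_0$, then $\epsilon+\max_iw_i-\min_iw_i\ge g_0/2$.

(b) Suppose $F_\kappa(w)$ is a clique, and let $\rho$ be the mass of $u$ outside it. Then $\rho\le\Phi/\kappa$ and $\Phi\le\epsilon+2\rho$. If $\Phi\le\kappa/2$, then also $\rho\le2\epsilon/\kappa$.

*Proof:* Let $F$ be any clique, with mass $\rho<1$ outside it. Write $u=a+b$, with $a$ supported on $F$ and $b$ on its complement, and put $u^F=a/(1-\rho)$. Since $a\cdot Ja=0$, we have $g(u)\ge2a\cdot Jb=2a\cdot Ju$. Thus

$$2Ju\cdot(u-u^F)\ge\Big(2-\frac1{1-\rho}\Big)g(u). \tag{6}$$

For (a), take $F=\{i:u_i>1/(3m)\}$. This is a clique because $g(u)=g_0$, and it has $\rho\le1/3$. The right side of (6) is at least $g_0/2$. Now use (5) with $u'=u^F$.

For (b), shift $w$ so that its minimum is zero. Then $\Phi\ge\kappa\rho$ by the definition of $F_\kappa(w)$. If $w_i=0$, then $i$ is in the clique and $(Ju)_i\le\rho$. So (5) with $u'=e_i$ gives $\Phi\le\epsilon+2\rho$.

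If $\Phi\le\kappa/2$, then $\rho\le1/2$, and (6) is non-negative for $F=F_\kappa(w)$. Hence

$$\epsilon\ge w\cdot(u-u^F)\ge\Phi-\frac{\Phi-\kappa\rho}{1-\rho}=\frac{\rho(\kappa-\Phi)}{1-\rho}\ge\frac{\rho\kappa}2. \qquad\square$$

### C. The Forcing Lemma

Let $d(\theta)\triangleq(\cos2\pi\theta,\sin2\pi\theta)$. In the next lemma, strong weights at one point force $u$ close to the loop. Continuity keeps it there throughout an annulus, even where the weights are weak. Continuity also keeps $u$ near $\mathcal Z$ on the enclosed disc. Other stationary points may exist, but $u$ cannot reach them.

*Lemma 5:* Let $v$ be a loop with $n\ge4$ entries. Let $0<R<R'$, $0<\kappa\le1$, and $\epsilon\le\kappa^2/(40m^2)$. Let $u(z)$ and $w(z)$ be continuous on the planar disc $\|z\|\le R'$, with $u(z)$ being $(\epsilon,w(z))$-stationary. Assume:

(i) $\max_iw_i(z)-\min_iw_i(z)\le g_0/4$ for $\|z\|\le R$.

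(ii) If $z=s\,d(\theta)$ with $R\le s\le R'$ and $j/n\le\theta\le(j+1)/n$, then $F_\kappa(w(z))\subseteq\{v_j,v_{j+1}\}$. When $\theta=j/n$, this set is $\{v_j\}$.

(iii) $F_4(w(z))$ is a clique for some $z$ with $\|z\|=R'$.

Then $v$ is contractible. If each $u_i$ is $L$-Lipschitz on $\|z\|\le R$, then

$$A(v)\le3(n+16mLR)^2. \tag{7}$$

*Proof:* At the point in (iii), Lemma 4(b), with 4 in place of $\kappa$, gives $\Phi\le\epsilon+\Phi/2$. So $\Phi\le2\epsilon<\kappa/2$ there.

On the annulus $R\le\|z\|\le R'$, let $\rho$ be the mass outside the clique $F_\kappa(w(z))$. Wherever $\Phi\le\kappa/2$, Lemma 4(b) gives

$$\rho\le\frac{\kappa}{20m^2},\qquad\Phi\le\epsilon+2\rho<\frac\kappa2. \tag{8}$$

The continuous function $\Phi$ therefore never equals $\kappa/2$ on the annulus. By connectedness, (8) holds throughout it. In particular, $g(u)\le2\rho<g_0$ on the circle $\|z\|=R$.

Since $\epsilon<g_0/4$, assumption (i) and Lemma 4(a) exclude $g(u)=g_0$ on the disc $\|z\|\le R$. Hence $g(u)<g_0$ on this entire disc.

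Label each point of the disc by the index of a largest entry of $u(z)$. Suppose $\|u(z)-u(z')\|_\infty\le1/(2m)$, and let $i,j$ be the labels of $z,z'$. Then $u_i(z)\ge1/m$ and $u_j(z)\ge1/(2m)$. It follows that $i\sim j$, since otherwise $g(u(z))\ge1/m^2$. On the circle $\|z\|=R$, the label lies in $F_\kappa(w(z))$ because $\rho<1/m$.

Let $k$ be a positive multiple of $n$. Consider the grid points $R(s/k)\,d(t/k)$, for integers $0\le s\le k$ and $t$ modulo $k$. Points whose indices each differ by at most one are within distance $8R/k$. For large $k$, uniform continuity makes their labels related by $\sim$. In the Lipschitz case $k\ge16mLR$ suffices, so we can take $k\le n+16mLR$.

The labels in each row $s$ form a loop. By (ii), row $k$ is obtained from $v$ by $k-n$ insertions. Row $s$ is changed into row $s-1$ by $2k$ moves: for each $t$ in turn, insert the new label after the old one, then delete the old one. Row 0 is constant and needs $k-1$ deletions. The total is at most $2k^2+2k\le3k^2$. □

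## IV. Networks with Three Channel States

Both constructions represent $p$ by a point in the plane. For a radius $P>0$, put

$$z_\omega\triangleq4P\,d(\omega/3)\quad(\omega=1,2,3),\qquad z(p)\triangleq\sum_\omega p_\omega z_\omega .$$

The inverse map is $p_\omega=1/3+z\cdot d(\omega/3)/(6P)$. On the disc $\|z\|\le P$ we have $p_\omega\ge1/6$, and $\ln p_\omega$ is $(1/P)$-Lipschitz in $z$. The coordinates in (3), viewed as functions of $z$ on this disc, thus have Lipschitz constant at most

$$3\sqrt{W(\epsilon)}/P. \tag{9}$$

### A. Identical Sigmoidal Utilities

*Theorem 2:* Fix a graph $H$ with $m\ge2$ vertices. From a loop $v$ with $n\ge4$ entries, one can compute a rational number $\epsilon_n=cn^{-12}$ and a sigmoidal network with the following properties. It has three channel states, $4m+4$ users, and at most $(m+1)n$ rate vectors per state, with real algebraic entries. Further:

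(a) If $v$ is not contractible, then $\epsilon^*\ge\epsilon_n$.

(b) If $v$ is contractible, then $\epsilon^*=0$ and

$$W(\epsilon_n)\ge c\,(A(v)-6n^2),\qquad T(\epsilon)\le C\,A(v)^2/\epsilon^2\quad\text{for }0<\epsilon\le1.$$

*Proof:* (Construction) We first build a network with a quadratic cost. Let $a_j=d(j/n)$, and let $Q$ be the regular polygon with these vertices. For each vertex $i$ of $H$, let

$$E_i=\{a_j/2:0\le j<n\}\cup\{a_j:v_j=i\},\qquad Q_i=\mathrm{Conv}(E_i).$$

Thus $Q/2\subseteq Q_i\subseteq Q$. Set

$$\mu=\frac1{9mn},\qquad\kappa=\mu^2,\qquad R=n^2,\qquad P=R'=\frac{2n^2}\kappa .$$

In state $\omega$, the controller chooses a vertex $i$ and a point $q\in E_i$. The attribute vector and the cost are

$$(u,r)=(e_i,\ \mu(z_\omega-q)),\qquad f(u,r)=g(u)+\tfrac12\|r\|^2 .$$

Writing $z=z(p)$, we have

$$\mathcal Y(p)=\Big\{(u,\mu(z-q)):u\in\Delta,\ q\in\sum_iu_iQ_i\Big\}. \tag{10}$$

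To obtain a sigmoidal network, write

$$2f=\|u+Ju/2\|^2-\|u-Ju/2\|^2+\|r\|^2 .$$

This is a signed sum of squares of $2m+2$ linear forms $\lambda(u,r)$. These forms determine $(u,r)$, and each is bounded in magnitude by $R'$ on $\mathcal B$.

Put $\beta=1/(2R')$. For each form, create two users with rates $b+\beta\lambda$ and $b-\beta\lambda$. Take $b=3/2$ if the square has a positive sign and $b=1/2$ otherwise. For $|y|\le1/2$, the quantity $\sigma(b+y)+\sigma(b-y)-2\sigma(b)$ equals $-y^2$ in the first case and $y^2$ in the second. The sigmoidal cost is therefore $2\beta^2f$ plus a constant.

The two networks differ by an injective affine map. They have corresponding algorithms and selections, and gaps are multiplied by $2\beta^2$. Define

$$\epsilon'=\frac{\kappa^2}{40m^2},\qquad\epsilon_n=2\beta^2\epsilon' .$$

Then $\epsilon_n$ is $n^{-12}$ times a rational constant that depends only on $m$. □

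*Proof:* (Lower bounds) Work in the quadratic network. Let $(u(z),\mu(z-q(z)))$ be any continuous choice of $\epsilon'$-local optima on $\|z\|\le R'$. Define the continuous functions

$$h_i(z)=\max_{a\in Q_i}(z-q(z))\cdot a,\qquad w_i(z)=-\kappa h_i(z).$$

Given $u'\in\Delta$, choose $q'\in\sum_iu_i'Q_i$ with $(z-q)\cdot q'=h\cdot u'$. By (10), we also have $(z-q)\cdot q\le h\cdot u$. Comparing with the point $(u',\mu(z-q'))$ in (1) gives

$$\epsilon'\ge2Ju\cdot(u-u')+\kappa(z-q)\cdot(q'-q)\ge(2Ju+w)\cdot(u-u').$$

So $u(z)$ is $(\epsilon',w(z))$-stationary. We now check the assumptions of Lemma 5.

For $\|z\|\le R$ we have $0\le h_i\le n^2+1$, and $\kappa(n^2+1)\le2/(81m^2)\le g_0/4$. This proves (i).

Let $z=s\,d(\theta)$ with $j/n\le\theta\le(j+1)/n$. Let $\alpha\le\pi/n$ be the angle between $z$ and the nearest vertex of $Q$. Then $\max_{a\in Q}z\cdot a=s\cos\alpha$. Every vertex other than $a_j,a_{j+1}$ makes an angle of at least $\alpha+2\pi/n$ with $z$. Its inner product with $z$ falls short of the maximum by at least

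$$s[\cos\alpha-\cos(\alpha+2\pi/n)]\ge2s\sin^2(\pi/n)\ge4s/n^2 .$$

When $\theta=j/n$, the same holds for $a_{j+1}$. Points of $Q/2$ fall short by at least $(s/2)\cos\alpha\ge4s/n^2$. Replacing $z$ by $z-q(z)$ changes each inner product by at most 1. Hence

$$w_i-\min_kw_k\ge\kappa(4s/n^2-2)$$

for $i\notin\{v_j,v_{j+1}\}$, and for all $i\ne v_j$ when $\theta=j/n$. The right side exceeds $\kappa$ for $s\ge R$, and it exceeds 4 for $s=R'$. This proves (ii) and (iii).

Lemma 5 shows that $v$ is contractible, which proves (a). If $W(\epsilon')$ is finite, apply the argument to the map of Lemma 1. By (9), we have $LR\le3\sqrt{W(\epsilon')}$. Then (7) gives $A(v)\le6n^2+CW(\epsilon')$. Transferring this to the sigmoidal network proves the lower bound in (b). □

*Proof:* (Upper bound) Let $v$ be contractible, and take $U$ from Lemma 3. Parametrize the boundary of $Q$ by $a(\theta)$, with $a(j/n)=a_j$ and affine interpolation. For each $z$, let $q(z)$ be its projection onto $Q$. Write $q(z)=\tau a(\theta)$ with $0\le\tau\le1$, and set

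$$u(z)=U(\min\{2\tau,1\},\theta).$$

If $\tau\le1/2$, then $q\in Q/2\subseteq\sum_iu_iQ_i$. Otherwise, $(u,q)$ is a convex combination of $(e_{v_j},\tau a_j)$ and $(e_{v_{j+1}},\tau a_{j+1})$ for some $j$. In both cases $(u,\mu(z-q))$ lies in (10).

This point has $g(u)=0$, and $q$ is the point of $Q$ nearest to $z$. It is therefore a global minimizer over (10), and its gap is zero.

The coordinates $(\tau,\theta)$ are Lipschitz in $q$, with an absolute constant, wherever $\tau\ge1/4$. For $\tau\le1/4$, the vector $u$ is constant. So this selection is $CA(v)$-Lipschitz in $z$. Passing from $p$ to $z$ costs a factor $CR'$, and passing from $(u,r)$ to the rates costs a factor $C\beta=C/(2R')$. The sigmoidal network thus has a $CA(v)$-Lipschitz $0$-selection. Theorem 1(c) completes the proof. □

*Corollary 1:* There is a fixed $M$ such that the following hold for sigmoidal networks with $M$ users and three channel states.

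(a) Given real algebraic rates, it is undecidable whether $\epsilon^*=0$.

(b) Given rational rates and a rational $\epsilon>0$, it is undecidable whether $T(\epsilon)$ is finite. The same holds for finiteness of $N(\epsilon)$, and for existence of an $\epsilon$-convergent algorithm.

(c) Among networks with real algebraic rates and $\epsilon^*=0$, neither $T(\epsilon)$ nor $N(\epsilon)$ is bounded by a computable function of the total input length of the network and the rational $\epsilon$.

*Proof:* Use the graph $H_0$. Part (a) is immediate from Theorem 2.

Moving every rate by at most $\eta$ within $[0,2]$ changes $\epsilon^*$ by at most $C\eta$. To see this, project a selection onto the new sets $\mathcal Y(p)$ and use (2). We can therefore round the rates to rationals while changing $\epsilon^*$ by less than $\epsilon_n/4$. Theorem 1 with $\epsilon=\epsilon_n/2$ then gives (b).

A computable bound in (c), combined with Theorem 2(b), would give a computable bound on $\delta_{H_0}$. □

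*Remark 1:* Part (a) remains true if the controller may also switch off any subset of users. Since $\sigma'\ge1$ on $[0,2]$, this does not change the function $G$. Each point $x$ of the enlarged region is dominated by some $y$ in the original region, and $\|y-x\|_1\le G(p,x)$. Projection thus turns an $\epsilon$-selection of the enlarged network into a $C\epsilon$-selection of the original one. Selections of the original network remain valid for the enlarged one.

### B. A Single Network

In Theorem 2 the network changes with the loop. A general smooth cost allows infinitely many loops to be placed in one network, each becoming relevant at a different accuracy.

*Theorem 3:* For every graph $H$ with $m\ge2$ vertices, there is a network with three channel states, $m$ actions per state, $m+2$ attributes, and a twice continuously differentiable cost, such that $\epsilon^*=0$ and, for all $n\ge4$,

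$$W(cn^{-8})\ge c\,(\delta_H(n)-7n^2),\qquad T(7n^{-8})\le Cn^{20}\,\delta_H(n)^2 .$$

For $H=H_0$, the values $T(1/k)$ and $N(1/k)$ are finite for every integer $k\ge1$, but neither is bounded by a computable function of $k$.

By Theorem 1(d), three is the least number of channel states for which this can happen. For a more concrete growth rate, the group $\langle a,b\mid bab^{-1}=a^2\rangle$ has an exponential Dehn function [13], and so it gives a network with $\ln T(\epsilon)=\Theta(\epsilon^{-1/8})$. For $H_0$, the construction is not effective, because it selects contractible loops of largest area. Corollary 1(c) is the counterpart for finitely described networks.

*Proof:* (Construction) Take $P=1$. In state $\omega$, the available attributes are $(e_i,z_\omega)$ for $1\le i\le m$. Then $\mathcal Y(p)=\Delta\times\{z(p)\}$.

For $n\ge4$, let $\zeta_n=n^2(z-(3/n,0))$. The discs $\{z:\|\zeta_n\|\le1\}$ are disjoint and lie in the unit disc. Choose a loop attaining $\delta_H(n)$, and repeat an entry until it has $n$ entries. The resulting loop $v^n$ satisfies

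$$\delta_H(n)-n\le A(v^n)\le\delta_H(n).$$

Put $\kappa=g_0/4$. Fix smooth monotone functions $\psi,\chi,\xi$ on $[0,\infty)$ such that:

- $\psi=0$ on $[0,2/3]$, and $\psi=1$ on $[1,\infty)$.
- $\chi=0$ on $[0,1/8]$, $\chi(1/4)=\kappa$, and $\chi=4$ on $[1/2,\infty)$.
- $\xi=1$ on $[0,1/2]$, and $\xi=0$ on $[3/4,\infty)$.

With $|\cdot|$ denoting distance in $\mathbb R/\mathbb Z$, define

$$w_i^n(s\,d(\theta))=\chi(s)\prod_{j:\,v_j^n=i}\psi(n|\theta-j/n|),$$

$$f(u,z)=\sum_{n\ge4}n^{-8}\,\xi(\|\zeta_n\|)\,\big[g(u)+w^n(\zeta_n)\cdot u\big].$$

At most two factors of each product differ from 1 at any point. The weights are smooth, and each differentiation in $z$ costs a factor of at most $Cn^3$. So the $n$th term has $C^2$ norm at most $Cn^{-2}$ for $u$ in a bounded neighborhood of $\Delta$. The series converges in $C^2$. □

*Proof:* (Lower bound) On $\|\zeta_n\|\le1/2$, the $u$ component of an $\epsilon$-local optimum is $(n^8\epsilon,w^n(\zeta_n))$-stationary.

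For $j/n\le\theta\le(j+1)/n$, the weights lie in $[0,\chi(s)]$ and the smallest is zero. All weights outside $\{v_j^n,v_{j+1}^n\}$ equal $\chi(s)$. At $\theta=j/n$, all weights except that of $v_j^n$ equal $\chi(s)$.

Lemma 5 therefore applies in the variable $\zeta_n$, with $R=1/4$ and $R'=1/2$, when $\epsilon=n^{-8}\kappa^2/(40m^2)$. Lemma 1, (7), and (9) give $A(v^n)\le6n^2+CW(\epsilon)$. This proves the lower bound. □

*Proof:* (Upper bound) Let $\tilde\theta$ be the 3-Lipschitz function of $\theta$ that equals $j/n$ when $|\theta-j/n|\le1/(3n)$ and is affine in between. Take $U$ from Lemma 3 for the loop $v^n$. For $s\le3/4$, set

$$u^n(s\,d(\theta))=U(\min\{8s,1\},\tilde\theta).$$

For $3/4\le s\le1$, interpolate linearly in $s$ to the value $e_1$. The map $u^n$ is $C\delta_H(n)$-Lipschitz on the unit disc, since it is constant for $s\le1/16$.

For $s\le1/8$, the weights vanish and $u^n\in\mathcal Z$. For $1/8\le s\le3/4$, the vector $u^n=\ell_{v^n}(\tilde\theta)$ lies in $\mathcal Z$ and is supported on vertices of weight zero. For $3/4\le s\le1$, the cost vanishes for all $u$. As $f\ge0$ on $\mathcal B$, the vector $u^n$ is a global minimizer throughout the $n$th disc.

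Fix $k\ge4$. Use $u^n(\zeta_n)$ on the discs with $n\le k$, and use $e_1$ everywhere else. This map is $Ck^2\delta_H(k)$-Lipschitz in $p$. Its gap is zero except on discs with $n>k$. There the gap is at most $6k^{-8}$, because the entries of $2Ju+w^n$ lie in $[0,6]$.

Letting $k\to\infty$ shows that $\epsilon^*=0$. Theorem 1(c) with $\eta=k^{-8}$ gives the upper bound. The last claim of Theorem 3 follows from Theorem 1(b), the lower bound, and the absence of a computable bound on $\delta_{H_0}$. □

## V. Conclusions

For the finite networks studied here, a distribution-independent convergence time for the expected time average depends on whether near local optima can be chosen continuously in the channel distribution. The same condition governs probability 1 guarantees with finite memory, and the convergence assumption of [1] under independent channels with converging distributions. It fails for two ON/OFF users at every accuracy below $1/8$, so the limitations noted in [1] are not specific to its algorithm.

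With three channel states, no decidable criterion identifies exactly the sigmoidal networks that are free of these limitations. Even among those networks, the required time and memory have no computable bound in the input length. The constructions use specially designed rate vectors. It remains open whether the threshold is computable for structured classes such as ON/OFF downlinks.
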